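# Feedback Gain Without Distortion Reduction in Broadcast Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the homogeneous two-user broadcast erasure channel with erasure probability $\delta$ and one-sided state feedback, which may be randomized and of any rate. We determine, to within $O(\delta^2)$, the best outer-bound that depends only on the distortion of the fed-back states. For every $\delta$, feedback that is independent of each individual state attains a segment of the full-feedback capacity boundary. As $\delta\to0$, the best such feedback retains exactly a fraction $2/(1+e)$ of the sum-rate gain. In contrast, random binning of long blocks of states, below an explicit rate, gives vanishing gain.

## I. Introduction

Delayed state feedback helps a broadcast transmitter by showing which symbols were lost and which were overheard. It is therefore natural to grade a feedback link by how accurately the states can be reconstructed from it. Vahid [1] proposed an outer-bound built on this view for the two-user broadcast erasure channel (BEC) in which only one receiver provides feedback. The link enters that bound only through its distortion. When the distortion is no better than that of guessing, the bound collapses to the no-feedback region.

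We ask what the best outer-bound in terms of distortion actually is. In particular, is feedback that does not reduce the distortion worthless?

It is not. Let the erasure probability be $1/2$, and let the receiver report only whether its current state equals its first state. Given all the reports, each state is still a fair coin. Yet we show that the rate pair $(2/5,3/20)$ is achievable, and this pair lies on the boundary of the capacity region with perfect feedback from *both* receivers. The gain comes entirely from correlations between states.

We give inner and outer bounds for all erasure probabilities and distortions, with no limit on the feedback rate. They coincide on a segment of the boundary, and they agree everywhere to first order in the erasure probability. We also show that not all correlations help: below a threshold rate, a random hash of the states is asymptotically useless, even with nonlinear forward codes.

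**Related Literature:** The capacity region with feedback from both receivers was found in [2]. Lin, Wang and Vahid [3] achieved the same region with perfect feedback from one receiver. Intermittent feedback was treated in [4], and general inner bounds with noisy or rate-limited feedback appear in [5], [6]. To our knowledge, feedback that hides every individual state has not been studied for this channel.

Our scheme superimposes the recycled bits of the two users, as in [3], and uses a cascade of parities decoded backwards, as in [7]. Our converse adapts the differential-inequality argument behind the correlation gap of submodular functions [8], [9]; see also [10].

## II. Problem Formulation

We use the forward channel of [1]. The transmitter has independent uniform messages $W_F$ and $W_N$, of rates $R_F$ and $R_N$, for receivers $\mathsf{Rx}_F$ and $\mathsf{Rx}_N$. For $t=1,\dots,n$ it sends $X[t]\in\mathbb F_2$, and

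$$Y_F[t]=S_F[t]X[t],\qquad Y_N[t]=S_N[t]X[t].$$

All states are independent Bernoulli$(p)$ variables, where $p=1-\delta$ and $0<\delta<1$. Each receiver knows its own states and may use private randomness.

Only $\mathsf{Rx}_F$ provides feedback. Its symbol $K[t]$ takes finitely many values, depends on $S_F^t$ and its private randomness, and reaches the other two nodes with unit delay. Thus $X[t]=f_t(W_F,W_N,K^{t-1})$. Achievability means vanishing average error probability. Logarithms are binary, and $H(\cdot)$ applied to a number is the binary entropy.

By the converse of [2], all achievable pairs lie in the full-feedback region

$$\mathcal C_{\rm full}=\Big\{(R_F,R_N)\ge0:\ R_F+R_N\le p+\tfrac{\delta}{1+\delta}\min\{R_F,R_N\}\Big\}.\tag{1}$$

Its boundary has two sloping edges. We write $\mathcal E_F$ for the one through $(p,0)$ and $\mathcal E_N$ for the one through $(0,p)$.

Let $\delta_t=\Pr(S_F[t]=0\mid K^n)$. We define the *distortion* as the least sum of the miss and false-alarm probabilities in estimating $S_F[t]$ from $K^n$, averaged over time:

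$$D_{\sf FB}=\frac1n\sum_{t=1}^n\mathbb E\min\Big\{\frac{\delta_t}{\delta},\frac{1-\delta_t}{p}\Big\}=1-\frac1{n\delta p}\sum_{t=1}^n\mathbb E(\delta-\delta_t)^+.\tag{2}$$

We have $D_{\sf FB}=1$ exactly when each $S_F[t]$ is independent of $K^n$. We call such feedback *blind*. It improves no per-letter distortion measure.

The measure used in [1] is the Hamming distortion $\frac1n\sum_t\mathbb E\min\{\delta_t,1-\delta_t\}$, normalized by $\min\{\delta,p\}$. This normalized value is at least $D_{\sf FB}$, and equals it for $\delta=1/2$. We treat Hamming distortion separately in Theorem 2.

For $0\le D\le1$, let $\mathcal C(D)$ be the closure of the set of pairs achievable with $D_{\sf FB}\ge D$. This is the smallest closed outer-bound that is valid for all feedback of distortion at least $D$. Let $C_\Sigma(D)$ be its maximum sum-rate. The sum-capacity is $p$ without feedback and $p+\delta p/(2+\delta)$ with full feedback.

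## III. Main Results

With $\mu=\max\{\delta,p\}$ and $m=\lceil1/\delta\rceil$, define

$$\eta=\mu^{\mu/(1-\mu)},\qquad \zeta=\frac{p^m}{\delta(1+mp)}.\tag{3}$$

Then $1/e<\eta\le1/2$ and $0<\zeta\le p$. If $1/\delta$ is an integer, then $\zeta=p\eta$.

**Theorem 1.** *Every pair in $\mathcal C(D)$ lies in $\mathcal C_{\rm full}$ and satisfies*

$$R_F+R_N\le p+\delta\big[\eta R_F+(p-p\eta)(1-D)\big].\tag{4}$$

**Theorem 2.** *The region $\mathcal C(D)$ contains every pair in $\mathcal C_{\rm full}$ that satisfies*

$$R_F+R_N\le p+\delta\min\big\{pR_F,\ \zeta R_F+(p-\zeta)(1-D)\big\}.\tag{5}$$

*If $\delta<1/2$, every pair in $\mathcal C_{\rm full}$ with $R_F+R_N\le p+\delta(1-2\delta)R_F$ can be approached with feedback whose Hamming distortion has its no-feedback value $\delta$.*

**Corollary 1.**

*(a) For every $\delta$, the blind region $\mathcal C(1)$ contains all points of $\mathcal E_F$ with $R_N\le(1+\delta)\zeta R_F$. It contains no point of $\mathcal E_N$ other than $(0,p)$.*

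*(b) As $\delta\to0$, uniformly in $D$, the region $\mathcal C(D)$ is within distance $O(\delta^2)$ of the region*

$$R_F+R_N\le p+\delta\min\Big\{R_F,\ R_N,\ \frac{R_F}{e}+\Big(1-\frac1e\Big)(1-D)\Big\}.\tag{6}$$

*The fraction of the full-feedback sum-rate gain that it retains is*

$$\frac{C_\Sigma(D)-p}{\delta p/(2+\delta)}=\min\Big\{1,\ \frac{2\,(e-(e-1)D)}{e+1}\Big\}+O(\delta).\tag{7}$$

*Proof.* On $\mathcal E_F$ we have $R_F+R_N-p=\delta R_N/(1+\delta)$, so (5) gives the first assertion. On $\mathcal E_N$ we have $R_F+R_N-p=\delta R_F/(1+\delta)$. For $D=1$ and $R_F>0$ this violates (4), because $\eta\le1/2<1/(1+\delta)$.

For (b), both $\eta$ and $\zeta$ equal $1/e+O(\delta)$, so both bounds reduce to (6) up to $O(\delta^2)$. On the boundary, $R_N=1-R_F+O(\delta)$. Maximizing the minimum in (6) over $R_F$ gives $\min\{\frac12,\frac{e-(e-1)D}{e+1}\}+O(\delta)$, which proves (7). ∎

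Unlike $\mathcal C_{\rm full}$, the blind region is thus asymmetric for every $\delta$. Its sum-capacity satisfies

$$p+\delta p\frac{\zeta}{1+\zeta}\le C_\Sigma(1)\le p+\delta p\frac{\eta}{1+\eta}.$$

| $\delta$ | No feedback | Blind, inner | Blind, outer | Full feedback |
|---|---|---|---|---|
| 0.5 | 0.5 | 0.5500 | 0.5833 | 0.6000 |
| 0.25 | 0.75 | 0.7951 | 0.8056 | 0.8333 |
| 0.1 | 0.9 | 0.9233 | 0.9251 | 0.9429 |

We do not close this gap at fixed $\delta$. For Hamming distortion, Theorem 2 shows that no outer-bound depending on it alone can improve on (1) by more than $O(\delta^2)$.

We do not use [1, Theorem 1], which does not hold as stated. At any feedback rate $0<C_{\sf FB}<H(\delta)$, it excludes all points of $\mathcal E_F$ with $R_N>0$. Such a point is reached by first serving $\mathsf{Rx}_F$ without feedback and then running the scheme of [3] in the last $C_{\sf FB}n$ slots.

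That example is still consistent with the principle that gain requires lower distortion. Corollary 1 refutes the principle itself. The state sequences compatible with the feedback can be far apart and yet few in number, and the transmitter can then code for all of them at once.

Our last result supports a different suggestion of [1], that minimizing the reconstruction error probability can be a poor use of the link. Random binning is the standard code for that purpose. Choose a uniformly random map $\phi:\{0,1\}^b\to\{1,\dots,\lceil2^{bC}\rceil\}$, fix it, and let $\mathsf{Rx}_F$ report $\phi$ of each successive block of $b$ states. The forward code may depend on $\phi$ and span any number of blocks. We call it *linear* if $X^n$ is a linear function of the message bits for each value of $K^n$.

**Theorem 3.** *Fix $\delta$ and $0<C<H(\delta)-\min\{p,H(\delta/2)\}$. With probability tending to one over $\phi$ as $b\to\infty$, every achievable pair satisfies*

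$$R_F+R_N\le p+O\Big(\frac{\log b}{b}\Big).$$

*For linear forward codes, the same holds for every $0<C<H(\delta)$.*

The first range is nonempty for every $\delta$. For $C>H(\delta)$, the bin identifies the block with high probability. The intermediate rates remain open for nonlinear codes.

## IV. Proof of Theorem 1

**Overview:** Given the feedback, the two receivers sample the same submodular function. One samples it independently and the other with correlations. We bound the advantage that these correlations can give.

**Step 1:** Let $S$ and $S'$ be the sets of slots received by $\mathsf{Rx}_F$ and $\mathsf{Rx}_N$. Let $Q$ collect the feedback, all states, and the receivers' randomness. Then $Q$ is independent of the messages, and $X^n$ depends on $Q$ only through $K=K^n$. Define

$$g_k(T)=H(X_T\mid W_N,K=k),\qquad T\subseteq\{1,\dots,n\}.$$

Each $g_k$ is monotone and submodular, with $g_k(\emptyset)=0$ and $g_k(\{t\})\le1$. Fano's inequality gives

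$$\begin{aligned}nR_F-o(n)&\le H(Y_F^n\mid W_N,Q)=\mathbb E g_K(S),\\ nR_N-o(n)&\le H(Y_N^n\mid Q)-H(Y_N^n\mid W_N,Q)\le np-\mathbb E g_K(S').\end{aligned}\tag{8}$$

**Step 2:** Let $T_y$ contain each slot independently with probability $y$.

**Claim 1.** *Let $g$ be monotone and submodular, with $g(\emptyset)=0$ and $g(\{t\})\le1$. Let $S$ be any random set, and put $\sigma=\sum_t(\delta-\Pr(t\notin S))^+$. Then*

$$\mathbb Eg(T_p)\ge(1-\delta\eta)\,\mathbb Eg(S)-(1-\eta)\sigma.$$

*Proof.* Take $T_y$ independent of $S$. Write $A=\mathbb Eg(S)$, $\Phi(y)=\mathbb Eg(T_y)$, and

$$d_t(y)=\mathbb E\big[g(T_y\cup\{t\})-g(T_y\setminus\{t\})\big]\in[0,1].$$

Since $\Phi'=\sum_td_t$, we have

$$\sum_t\Pr(t\notin S)\,d_t\ge\delta\Phi'-\sigma,\qquad\sum_t\Pr(t\in S)\,d_t\le p\Phi'+\sigma.\tag{9}$$

• *Case $\delta\le1/2$.* Here $\eta=p^{1/\delta-1}$. By submodularity,

$$g(T\cap S)\le g(T)-\sum_{t\in T\setminus S}\big[g(T)-g(T\setminus\{t\})\big].$$

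Also $\mathbb Eg(T_y\cap S)\ge yA$. Indeed, in the chain expansion of $g(S)$, each element survives with probability $y$, and deleting other elements does not decrease its increment. Together with (9), these facts give $\Phi-\delta y\Phi'\ge y(A-\sigma)$, that is,

$$-\frac{d}{dy}\big(y^{-1/\delta}\Phi(y)\big)\ge\frac{A-\sigma}{\delta}\,y^{-1/\delta}.$$

Integrating over $[p,1]$ and using $\Phi(1)\ge A$, we obtain

$$\Phi(p)\ge p\eta A+(1-\eta)(A-\sigma),$$

which is the claim.

• *Case $\delta>1/2$.* Here $\eta=\delta^{1/p-1}$. By monotonicity and submodularity,

$$g(S)\le g(T)+\sum_{t\in S\setminus T}\big[g(T\cup\{t\})-g(T)\big].$$

By (9), $A\le\Phi+(1-y)(p\Phi'+\sigma)$, that is,

$$\frac{d}{dy}\big((1-y)^{-1/p}\Phi(y)\big)\ge\frac Ap(1-y)^{-1/p-1}-\frac\sigma p(1-y)^{-1/p}.$$

Integrating over $[0,p]$ with $\Phi(0)=0$ gives $\Phi(p)\ge(1-\delta\eta)A-(1-\eta)\sigma$. ∎

**Step 3:** Given $K=k$, the set $S'$ is distributed as $T_p$. We apply Claim 1 conditionally and average over $K$. By (2), the mean of $\sigma$ is $n\delta p(1-D_{\sf FB})\le n\delta p(1-D)$. Hence (8) gives, as $n\to\infty$,

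$$(1-\delta\eta)R_F+R_N\le p+(1-\eta)\delta p(1-D),$$

which is (4). ∎

## V. Proof of Theorem 2

**Overview:** The receiver masks its reports with a single secret. The transmitter can still find groups of slots that must contain an erasure, and classes of slots that are all received or all erased. It uses the groups for the bits of $\mathsf{Rx}_F$ and the classes for the bits of $\mathsf{Rx}_N$.

Until Step 5, assume that $\delta=a/L$ is rational. All counts below hold up to $o(n)$, with probability tending to one, by the law of large numbers. We use the fact that $r+s$ independent uniform linear equations over $\mathbb F_2$ determine $r$ unknown bits with probability at least $1-2^{-s}$. Random coefficients are known to all nodes and can be fixed by averaging.

**Step 1 (masked feedback):** For $k\in\mathbb Z_L$, let $I_k=\{k,\dots,k+a-1\}\subset\mathbb Z_L$. Receiver $\mathsf{Rx}_F$ draws a uniform secret $\Theta\in\mathbb Z_L$ once. After an erasure, it reports a uniform label $k$ among those with $\Theta\in I_k$. After a reception, it reports a uniform label among the others.

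Since $\delta/a=p/(L-a)=1/L$, the labels are i.i.d. uniform and independent of $\Theta$. Moreover,

$$S_F[t]=0\iff\Theta\in I_{K[t]}.\tag{10}$$

Thus $\delta_t=a/L=\delta$ in every masked slot. For $\delta=1/2$, the rule is $K[t]=\Theta\oplus S_F[t]$. Sacrificing one slot and taking $\Theta=S_F[1]$ gives the deterministic rule of Section I.

**Step 2 (opening rules):** An *opening rule* with parameters $u>v$ consists of a feedback rule for $n$ slots and a family of disjoint groups of those slots, determined by the feedback. We require that $un$ groups contain an erasure of $\mathsf{Rx}_F$ and that $vn$ groups contain an erasure of $\mathsf{Rx}_N$. Put

$$\lambda=\frac{u-v}{\delta(p+u)}.$$

We use three such rules.

• *Blind rule.* Use masked feedback. For each $k\in\mathbb Z_L$, form $n/(mL)$ groups of $m$ slots with labels $k,k+a,\dots,k+(m-1)a$. This is possible because each label occurs $m$ times in these $L$ lists. Since $ma\ge L$, the corresponding intervals cover $\mathbb Z_L$, so every group contains an erasure of $\mathsf{Rx}_F$ by (10). Hence $u=1/m$, $v=(1-p^m)/m$, and $\lambda=\zeta$.

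• *Plain rule.* Report each state, and let each erased slot be a group. Then $u=\delta$, $v=\delta^2$, and $\lambda=p$.

• *False-NACK rule, for $\delta<1/2$.* Send a NACK after every erasure, and with probability $\delta/p$ after every reception. Let each NACKed slot be a group. Then $u=\delta$, $v=2\delta^2$, and $\lambda=1-2\delta$. Here $\delta_t\in\{0,1/2\}$, so the Hamming distortion remains $\delta$.

**Step 3 (the scheme):**

**Claim 2.** *For every small $\epsilon>0$, an opening rule followed by masked feedback delivers $(p+u-\epsilon)n$ bits to $\mathsf{Rx}_F$ and $(1+\delta)\lambda(p+u)n$ bits to $\mathsf{Rx}_N$, with vanishing error probability, in*

$$(1+\lambda)(p+u)n/p+O(\epsilon n)$$

*slots.*

*Proof.* Let $\ell=(1+\delta)(u-v)n/\delta$ be the length of $W_N$. Fix $J$ with $\delta^J\ell\le\epsilon n/2$.

*Phase 1.* Send $n$ random linear combinations of $W_F$ under the opening rule. Let $M$ be the vector whose entries are the sums of the transmitted bits over the groups. Receiver $\mathsf{Rx}_F$ knows all but $un$ entries of $M$, and $\mathsf{Rx}_N$ knows all but $vn$.

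*Phase 2.* We build levels $0,\dots,J$ of bits. Each bit of level $j$ has a *type* in $\mathbb Z_L^j$. Level $0$ consists of the bits of $W_N$.

For $j<J$, send each bit $w$ of level $j$ once, as

$$X[t]=w\oplus\langle c_t,M\rangle,$$

where $c_t$ is a fresh uniform vector. Append the reported label to the type of $w$. For each extended type, containing $s$ bits say, form $\lceil\delta s+n^{2/3}\rceil$ random linear combinations of these bits. They are the bits of that type in level $j+1$. Thus level $j$ has $\delta^j\ell$ bits, divided evenly among its types.

Send level $J$ with an ordinary erasure code in $(\delta^J\ell+\epsilon n)/p$ slots. The whole phase takes $(\ell+\epsilon n)/p$ slots.

*Phase 3.* Send $(v+\epsilon)n/p$ random linear combinations of $M$.

The three lengths sum to the stated value. We fix the blocklength by allowing $\epsilon n$ extra slots and declaring an error on overflow.

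*Decoding at $\mathsf{Rx}_N$.* Phase 3 supplies $(v+\epsilon)n$ equations, so this receiver recovers $M$ and cancels it from Phase 2. It then decodes level $J$. Its erasures are independent of the labels, so with high probability it misses at most $\delta s+n^{2/3}/2$ bits of each extended type of size $s$. Level $j+1$ therefore determines the missing bits of level $j$. Working backwards gives $W_N$.

*Decoding at $\mathsf{Rx}_F$.* Call a bit $w$ *resolved* if $\mathsf{Rx}_F$ can compute $w\oplus\langle c,M\rangle$ for a known linear combination $c$ of the vectors $c_t$ used so far. A received bit is resolved, and so is any linear combination of resolved bits. By (10) and induction, a bit of type $(k_0,\dots,k_{j-1})$ is resolved *before it is sent* whenever

$$\Theta\notin I_{k_0}\cap\dots\cap I_{k_{j-1}}.$$

For every value of $\Theta$, this holds for a fraction $1-\delta^j$ of the types.

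When such a bit is received in slot $t$, the receiver cancels $w$ and learns $\langle c_t\oplus c,M\rangle$. Which slots have this property is independent of the vectors $c_t$, and $c$ involves only earlier vectors. The resulting equations are therefore independent and uniform. Their number is

$$p\ell\sum_{j<J}\delta^j(1-\delta^j)\ge\frac{\delta\ell}{1+\delta}-\delta^J\ell\ge(u-v-\epsilon/2)n.$$

With Phase 3, the receiver has at least $(u+\epsilon/2)n$ equations, and it recovers $M$.

It now knows $pn$ inputs of Phase 1 and the sums over $un$ disjoint groups, each of which contains an input it did not receive. These are $(p+u)n$ linearly independent functions of the Phase 1 inputs. They give that many independent uniform equations in $W_F$, which suffice. ∎

**Step 4 (time sharing):** Up to $\epsilon$, Claim 2 delivers $x$ bits to $\mathsf{Rx}_F$ and $(1+\delta)\lambda x$ bits to $\mathsf{Rx}_N$ in $(1+\lambda)x/p$ slots. Compared with ordinary erasure codes, it saves $\delta\lambda x/p$ slots.

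Let $(R_F,R_N)\in\mathcal C_{\rm full}$ satisfy (5), and put $\Delta=R_F+R_N-p$. If $\Delta\le0$, no feedback is needed. Otherwise, there are $x,y\ge0$ with

$$x\le1-D,\qquad x+y\le R_F,\qquad\delta(px+\zeta y)=\Delta.$$

To find them, start from $x=\min\{R_F,1-D\}$ and $y=R_F-x$, and scale both down, as (5) permits.

Deliver $xn$ bits of $W_F$ with the plain rule and $yn$ bits with the blind rule. These two runs also deliver $(1+\delta)\Delta n/\delta$ bits of $W_N$, which is at most $nR_N$ by (1). Send the remaining bits with ordinary erasure codes and no feedback. Up to $O(\epsilon n)$, the total length is $n(R_F+R_N-\Delta)/p=n$.

Only the $xn$ opening slots of the plain rule have $\delta_t\ne\delta$. Hence $D_{\sf FB}\ge D$, and letting $\epsilon\to0$ proves the first statement. The same argument with only the false-NACK rule proves the second.

**Step 5 (irrational $\delta$):** Take a rational $\delta'>\delta$. Both receivers discard symbols at random to raise their erasure probability to $\delta'$, and the scheme runs on the degraded states. A true state depends on the feedback only through its degraded version, so masked slots remain blind. The bound $\delta_t\le1/2$ in the false-NACK scheme also persists. All constants in the theorem are continuous at irrational $\delta$, so letting $\delta'\downarrow\delta$ completes the proof. ∎

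## VI. Proof of Theorem 3

**Overview:** We reduce the problem to one block. We then approximate every entropy function by averages over a small family of tests, and show that no test in the family distinguishes a random bin from the unconditioned state distribution.

**Step 1:** By (8), $n(R_F+R_N-p)\le\mathbb E[g_K(S)-g_K(S')]+o(n)$. Given $K$, the blocks of $S$ are independent. Replace them one at a time by those of $S'$. At each replacement, condition on $K$, on $W_N$, on the observed sets in the other blocks, and on the inputs in those sets. The inputs of the current block then have some law $\pi$ on $\{0,1\}^b$, and they are independent of the states of that block.

From now on, $S$ denotes the received set in a single block, and $h_\pi(S)$ is the entropy of the marginal of $\pi$ on $S$. We obtain

$$b(R_F+R_N-p)\le\sum_k\Pr(\phi(S)=k)\max_\pi\big\{\mathbb E[h_\pi(S)\mid\phi(S)=k]-\mathbb Eh_\pi(S)\big\}.\tag{11}$$

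Call $S$ *typical* if $\big||S|-pb\big|\le b^{2/3}$, and let $P$ be the law of $S$ conditioned on being typical. By Hoeffding's inequality, using $P$ in (11) changes the right side by $o(1)$, uniformly in $\phi$. The largest mass of $P$ is $P_{\max}=2^{-b(H(\delta)+o(1))}$.

**Step 2:** Put $\tau=\lceil pb+b^{2/3}\rceil$ and $\rho=(\delta b+b^{2/3})/2$. A *test* is specified by a set $Z$ of at most $2^\tau$ vectors in $\{0,1\}^b$, each of weight at most $\rho$. We set $\psi_Z(S)=1$ if no vector of $Z$ vanishes on $S$, and $\psi_Z(S)=0$ otherwise. Counting either lists of vectors or subsets of the Hamming ball gives

$$\log(\text{number of tests})\le2^{b(\min\{p,H(\delta/2)\}+o(1))}.\tag{12}$$

**Claim 3.** *For every $\pi$ there are random tests $Z_1,\dots,Z_\tau$ such that, uniformly over $\pi$ and typical $S$,*

$$h_\pi(S)=\sum_{j=1}^\tau\mathbb E\,\psi_{Z_j}(S)+O(\log b).$$

*Proof.* Draw $U,U_1,\dots,U_{2^j}$ independently from $\pi$, and let $Z_j$ consist of the differences $U\oplus U_i$ of weight at most $\rho$. Fix a typical $S$. Let $q$ be the $\pi$-mass of the words that agree with $U$ on $S$. Let $r\le q$ be the mass of those among them within distance $\rho$ of $U$. Then

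$$h_\pi(S)=\mathbb E\log(1/q),\qquad\mathbb E\,\psi_{Z_j}(S)=\mathbb E(1-r)^{2^j}.$$

The bounds $1-2^jr\le(1-r)^{2^j}\le e^{-2^jr}$ give

$$\sum_{j=1}^\tau(1-r)^{2^j}=\min\{\tau,\log(1/r)\}+O(1).$$

Since $r\le q$ and $\mathbb E[1/q]\le2^{|S|}\le2^\tau$, the mean of this minimum is at least

$$h_\pi(S)-\mathbb E\log(1+2^{-\tau}/q)\ge h_\pi(S)-1.$$

By Jensen's inequality, it is at most $h_\pi(S)+\log\mathbb E[q/r]$.

It remains to show that $\mathbb E[q/r]\le b+1$. We combine the Caro–Wei and Plotkin arguments. Condition on $U_S$, and let $\nu$ be the law of the other $s\le2\rho$ coordinates. Give each word $x$ in its support an independent exponential clock of rate $\nu(x)$. Select $x$ if its clock rings first within its ball of radius $\rho$. The expected number of selected words is

$$\sum_x\frac{\nu(x)}{\nu(\text{ball around }x)}=\mathbb E[q/r\mid U_S].$$

Selected words have pairwise distances greater than $\rho\ge s/2$. As $\pm1$ vectors in $\mathbb R^s$, they have pairwise negative inner products, so there are at most $s+1$ of them. ∎

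**Step 3:** Let $B=\lceil2^{bC}\rceil$. For a bin $k$ and a function $\psi$ with values in $[0,1]$, put

$$V(k,\psi)=\sum_SP(S)\,\mathbf 1\{\phi(S)=k\}\,\big(\psi(S)-\mathbb E_P\psi\big).$$

Over the choice of $\phi$, this sum has mean zero and independent terms. After centering, each term is bounded by $P_{\max}$, and the total variance is at most $P_{\max}/B$. Bernstein's inequality gives

$$\Pr\Big(|V(k,\psi)|>\frac1{bB}\Big)\le2\exp\Big(-\frac1{3b^2BP_{\max}}\Big)=2\exp\big(-2^{b(H(\delta)-C+o(1))}\big).\tag{13}$$

By (12) and the assumption on $C$, with probability tending to one we have $|V(k,\psi_Z)|\le1/(bB)$ for all bins and all tests simultaneously. By Claim 3, the right side of (11) is then at most $\tau/b+O(\log b)=O(\log b)$. This proves the first statement.

For a linear forward code, every conditional law $\pi$ in Step 1 is uniform on an affine subspace of $\mathbb F_2^b$. Such laws give at most $2^{b^2}$ distinct functions $h_\pi$. Applying (13) directly to $\psi=h_\pi/b$ bounds the right side of (11), restricted to these laws, by $1+o(1)$ for every $C<H(\delta)$. ∎
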